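# Deterministic First-Order Complexity of Minimax Problems with Few Quadratic Pieces

Claude

*Autonomous unpublished manuscript*

The number of function and gradient evaluations needed to pass the stopping test of sequential quadratic programming (SQP) with tolerance $\varepsilon$ is studied for the maximum of $m$ possibly nonconvex quadratic functions. Methods are deterministic, the Hessians and the initial gap are bounded, and the dimension is unrestricted. For large $m$, examples are constructed that require $\varepsilon^{-2+\delta}$ evaluations, with $\delta$ exponentially small in $m$, although they satisfy the linear independence condition everywhere. With $O(\log\log(1/\varepsilon))$ pieces, the plain SQP iteration is already optimal up to logarithmic factors. Conversely, an algorithm is given whose evaluation exponent is below 2 for every fixed $m$. It shows that this number of pieces is best possible up to a factor $O(\log\log\log(1/\varepsilon))$.

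## 1. Introduction

We study the finite minimax problem

$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

where the $f_i$ are quadratic, $\|\nabla^2f_i\|\le L$, and the initial point satisfies $F(x^0)-\inf F\le\Delta$. An SQP method obtains its direction $d_H(x)$ from

$$\min\ z+\tfrac12d^THd\quad\text{s.t.}\quad f_i(x)+\nabla f_i(x)^Td-F(x)\le z,\quad 1\le i\le m,\tag{2}$$

with $H$ positive definite. Write $d(x)$ for the direction with $H=LI$, and call $x$ *$\varepsilon$-stationary* if $L\|d(x)\|\le\varepsilon$. Monotonicity of the subdifferential of the linearized maximum gives $L\|d(x)\|\le(L+\|H\|)\|d_H(x)\|$. So a short SQP direction with bounded $H$ implies approximate stationarity in this sense.

Wang and Luo [1] combine (2), extended to constraints, with a correction step and quasi-Newton updates, and stop when the direction is short. They state a global convergence theorem for bounded, uniformly positive definite matrices, under a hypothesis that for (1) reads as follows.

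(H 1.1) At every $x$, the vectors $(-1,\nabla f_i(x))$ with $f_i(x)=F(x)$ are linearly independent.

They give no global rate. Their local theorem, which asserts superlinear convergence, fails as printed: for $F(x)=x^2/2$, $H_k=1$ and $\alpha=1/4$, their correction equals $-d^k$, and $x^{k+1}=3x^k/4$. We use neither theorem. We ask how good a global rate could be for their method or for any repair of it.

Put $S=L\Delta/\varepsilon^2$. The *plain step* $x\mapsto x+d(x)$ reaches an $\varepsilon$-stationary point within $2S+1$ evaluations [2, Proposition 3.3]. This order is optimal for one function with a Lipschitz gradient [3], but further smoothness helps. With a Lipschitz Hessian, the optimal exponent of $1/\varepsilon$ is $7/4$ [4, 5], and for one quadratic, Krylov methods need only $O(\sqrt S)$ evaluations.

The closest earlier result is due to Hamaguchi, Marumo and Takeda [6]. They prove a deterministic $\Omega(\varepsilon^{-2})$ bound for a quadratic on a known polytope. A bounded polytope with $m$ facets has dimension below $m$, so examples of that kind need on the order of $\varepsilon^{-2}$ constraints.

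An *evaluation* returns all $f_i(x)$ and $\nabla f_i(x)$. Let $N_m(S)$ be the least $N$ such that some deterministic method evaluates an $\varepsilon$-stationary point within $N$ evaluations, on every problem (1) with at most $m$ pieces, in any dimension. Other computation is not counted. By scaling, $L,\Delta,\varepsilon$ enter only through $S$. We prove, for an absolute constant $C$, for $S\ge C$ and for $m\ge3536$, that

$$\frac{S^{\,1-1.02^{-\lfloor m/1768\rfloor}}}{(\log S)^C}\ \le\ N_m(S)\ \le\ Cm^4\,S^{\,1-(800m)^{-m}}.\tag{3}$$

The lower bound holds under (H 1.1), and the upper bound holds for all $m\ge1$.

The examples borrow the hidden path of Vavasis [7], the resisting oracle of Nemirovsky and Yudin [8], and the Feynman–Kitaev encoding of a product of unitary matrices [9]. The algorithm borrows centroid cuts [10], the alternative between negative curvature and fast convergence [4], a second-order correction [11], and a distance penalty as in Ekeland's principle [12].

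Section 2 describes the examples, Section 3 proves the lower bound, and Section 4 gives the algorithm and its rate.

## 2. Description of the Examples

Fix an integer $k\ge2$ and a real number $\kappa_1\ge C_0^k$, and put

$$\kappa_{\ell+1}=\kappa_\ell^{1.02},\quad E_\ell=\kappa_\ell^{50},\quad K_\ell=\lfloor c\kappa_\ell\rfloor,\quad w_\ell=\kappa_\ell^{59},\quad\rho_\ell=\kappa_\ell^{32}.$$

Here $c$ is a small absolute constant, and $C_0$ is a large one that is chosen last. Note that $E_{\ell+1}=\kappa_\ell E_\ell$ and $E_{\ell+2}\le\kappa_\ell^{53}$.

We write $A\lesssim B$ if $A\le C^kB$ for an absolute $C$ independent of $C_0$. Thus $A\lesssim\kappa_\ell^a$ implies $A\le\kappa_\ell^{a+1}/100$. Complex spaces are treated as real ones, with $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product.

We first build a smooth function of $221k$ variables whose stationary points lie behind a long sequence of keys. We then store that function in quadratic forms.

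*Step 1 (mazes).* Let $h$ be smooth, with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $h'>0$ in between. Put $\beta(v)=h(1-\|v\|^2)$. Choose smooth $\omega,\chi:R\to[0,1]$ such that

- $\omega=1$ on $[-0.2,0.2]$ and $\omega=0$ outside $(-0.3,0.3)$;
- $\chi=1$ on $[-0.3,0.3]$ and $\chi=0$ outside $(-0.4,0.4)$.

Let $\omega_j(\tau)=\omega(\tau-j+\frac12)$ and $\chi_j(\tau)=\chi(\tau-j+\frac12)$.

The variable of level $\ell$ is $u_\ell=(\tau,v)\in R\times R^{220}$, and its *box* is $[0,K_\ell]^{221}$. Split $v$ into halves numbered 0 and 1, and let $v^{[j]}$ be half number $j\bmod2$.

A *maze* of level 0 is the pair of constants $\Phi=0$, $\sigma=1$. A maze of level $\ell$ consists of $K=K_\ell$ submazes $(\Phi^j,\sigma^j)$ of level $\ell-1$ and of *keys*

$$p_1,\dots,p_K\in\mathcal P_\ell=(5\mathbb Z)^{110}\cap[1,K-1]^{110}.$$

Put $p_{-1}=p_0=(1,\dots,1)$, and define $\gamma_j$ by $\gamma_j^{[j]}=p_j$ and $\gamma_j^{[j-1]}=p_{j-1}$. Let

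$$\gamma(\tau)=\gamma_0+\sum_{j=1}^Kh(5(\tau-j)+3)(\gamma_j-\gamma_{j-1}),\qquad b=\beta(v-\gamma(\tau)),$$

$$a=1-\sum_{j=1}^K\omega_j(\tau)(1-\sigma^j),\qquad g_j=\chi_j(\tau)\,h(4-\|v^{[j-1]}-p_{j-1}\|^2).$$

The maze defines the following functions of $u_1,\dots,u_\ell$:

$$\begin{gathered}\Psi=E_\ell\big[(1+\tau)(1-2ab)+K^{-3}\|v-\gamma_0\|^2\big],\qquad\Phi=\Psi+\sum_jg_j\Phi^j,\\ \sigma=h(10(\tau-K)+1)\,h(2b-\tfrac12).\end{gathered}\tag{4}$$

At most one $g_j$ is nonzero at a point, so $|\Phi|\le2K_\ell E_\ell\le2cE_{\ell+1}$ on the boxes.

Now take a maze of level $k$. Expanding (4) gives $\Phi=\sum_{\mathcal I}\Gamma_{\mathcal I}\Psi_{\mathcal I}$. Here $\mathcal I$ runs over the maze and its descendants, and $\Gamma_{\mathcal I}$ is the product of the factors $g_j$ leading to $\mathcal I$.

For $1\le\ell<k$, collect the terms of level $\ell+1$, and also those of level 1 if $\ell=1$. They involve only variables of levels $j\ge\ell$. Multiply their sum by $h(2u+1)h(2K_j+1-2u)$ for every coordinate $u$ of every level $j\ge\ell$, and call the result $G_\ell$. Then $\Phi=\sum G_\ell$ on the boxes, and $|G_\ell|\le CE_{\ell+2}$.

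Replace each coordinate $u$ of level $j$ by the *angle* $\theta=\frac{2\pi}3(u/K_j-\frac12)$. The boxes become $|\theta|\le\pi/3$, and each $G_\ell$ extends to a smooth $2\pi$-periodic function.

*Step 2 (chains).* For an angle of level $j$, put $n=K_j^3$ and $\theta_p=2\pi p/(4n+1)$ for $|p|\le2n$. With $D_n(\theta)=\sum_{|\alpha|\le n}e^{\mathrm i\alpha\theta}$, define real unit vectors by

$$\varphi_p(\theta)=\frac{D_{2n}(\theta-\theta_p)}{4n+1},\qquad\psi_p(\theta)=\frac{D_n(\theta-\theta_p)}{\sqrt{(4n+1)(2n+1)}}.$$

Let $\Pi_r$ be the orthogonal projection onto the span of the vectors $(e^{-\mathrm i\alpha\theta_p})_p$ with $r-2n\le\alpha\le2n$. For $z=e^{\mathrm i\theta}$, the product of the matrices

$$I+(z-1)\Pi_r,\qquad1\le r\le4n,\tag{5}$$

sends $\varphi(0)$ to $z^{2n}\varphi(\theta)$ and $\psi(0)$ to $z^{2n}\psi(\theta)$.

For $1\le\ell<k$, *chain* $\ell$ acts on complex functions on the product grid of all angles of levels at least $\ell$. There $\varphi,\psi$ denote tensor products. The chain is the following list $U_1,\dots,U_J$ of *links*, with weights $w(e)$.

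1. For each of these angles $i$, in order of nonincreasing level $j$, list the identity and then the matrices (5), acting on that angle's factor with a variable $z_i\in\mathbb C$. All have weight $w_j$.
2. List a matrix $T_\ell$, the *table*, with weight $w_\ell$.
3. List the adjoints of the links in item 1 in reverse order, with the same weights.

Link $e$ joins vectors $y_{e-1}$ and $y_e$, called *nodes*. We fix $y_0=\varphi(0)$ and $y_J=\psi(0)$. Every other node is a variable. It touches a $z_i$-dependent link for exactly one $i$, and takes the level of that angle.

Define

$$\mathcal E(z,y)=\sum_{\text{chains}}\sum_ew(e)\big(\|y_e\|^2+\|y_{e-1}\|^2-2\langle y_e,U_ey_{e-1}\rangle\big).$$

This is real-affine in $z$, so

$$\mathcal E(z,y)=\mathcal E(0,y)+\sum_iw_{j(i)}\langle z_i,Q_i(y)\rangle,$$

where $j(i)$ is the level of angle $i$. Each $Q_i$ is a complex-valued quadratic form in the nodes of angle $i$. It satisfies $|Q_i|\le M_i$, where $M_i$ is the sum of $\|y_e\|^2+\|y_{e-1}\|^2$ over the $z_i$-dependent links.

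For chain $\ell$, let $R_\ell=\sum_e1/w(e)\lesssim\kappa_\ell^{-56}$. Let $B_\ell\lesssim1$ be the product of $\sqrt{(4n+1)/(2n+1)}$ over its angles. The *ideal table* $T_\ell^\circ$ is diagonal, with entries

$$\exp\big(\mathrm i\arccos(-\tfrac12R_\ell B_\ell G_\ell)\big)\tag{6}$$

at the grid points. This is well defined because $R_\ell B_\ell|G_\ell|\lesssim\kappa_\ell^{-3}$. The actual tables may be any matrices satisfying the following condition.

(H 2.1) $\|T_\ell-T_\ell^\circ\|\le\kappa_\ell^{-27}=\rho_\ell/w_\ell$ for all $\ell$.

*Step 3 (pieces).* For each angle $i$, add a variable $s_i\in\mathbb C$ and three nonnegative penalties, with $w,\kappa$ taken at its level:

$$\begin{aligned}P_{i,1}&=w\kappa^5\max\{|z_i|^2-1,\ 1-|z_i|^2,\ 2-4\operatorname{Re}z_i\},\\P_{i,2}&=12w\max_{\zeta^3=1}\langle\zeta,Q_i(y)-s_i\rangle,\\P_{i,3}&=w\max\{0,\ |s_i|^2+2\kappa^4M_i(y)-\kappa^8\}.\end{aligned}$$

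Index these $663k$ *groups* by $g$, and let $t$ range over the subspace $\sum_gt_g=0$. The example is

$$F=q+663k\max_g(P_g+t_g),\qquad q=\mathcal E(0,y)+\sum_iw_{j(i)}\langle z_i,s_i\rangle.\tag{7}$$

Its Euclidean variable $x$ consists of $t$ and of all $z_i$, $s_i$ and variable nodes, each multiplied by the $\rho_j$ of its level. Since $\rho_j^2=w_j\kappa_j^5$, the function $F$ is a maximum of $1768k$ quadratics whose Hessians have norm at most $L_0=Ck$.

## 3. Lower Bound on the Number of Evaluations

**Lemma 1.** *Let $u$ lie in the boxes of a maze, with $\sigma(u)<1$. Then there is a feasible direction $\xi$, in the variables of a single level $j$, such that $\|\xi\|_1=1$, $\partial_\xi\Phi\le-E_jK_j^{-4}$ and $\partial_\xi\sigma\ge0$.*

*Proof.* We use induction on the level $\ell$, the statement being empty at level 0.

Suppose first that $b(1-a)>0$. Then $\omega_j(\tau)>0$ and $\sigma^j<1$ for some $j$. Since $\gamma^{[j-1]}=p_{j-1}$ on $[j-1,j]$, we have $g_j=1$. The direction supplied for submaze $j$ does not increase $\Psi$ and leaves $\sigma$ unchanged, so it serves.

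Otherwise the nonnegative function $b(1-a)$ vanishes together with its gradient, and we may differentiate as if $a=1$. Let $\xi_0=(1,\gamma'(\tau))$, along which $b$ has derivative zero. Along $\xi_0$ and along unit directions, $g_j$ has bounded derivative, because half $[j-1]$ of $\gamma'$ vanishes on the support of $\chi_j$. Hence, along these directions of level $\ell$, the terms of $\Phi$ other than $E_\ell(1+\tau)(1-2b)$ have derivative at most $C(c+K^{-1})E_\ell$ in absolute value.

Choose the direction as follows.

- If $1/4\le b\le3/4$, move $v$ toward $\gamma(\tau)$ at unit speed. Then $b$ increases at a rate bounded below by an absolute constant.
- If $b>3/4$, then $\tau<K$ because $\sigma<1$. Use $\xi_0$.
- If $b<1/4$ and $\tau>0$, use $-\xi_0$ when $b>0$, and $(-1,0)$ when $b=0$.

For small $c$, each choice gives $\partial\Phi\le-c'E_\ell$ with an absolute $c'>0$, and has $\ell_1$ norm at most $CK$. Each is feasible, since $b>0$ puts $v$ in the interior of its box.

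If $b<1/4$ and $\tau=0$, move $v$ toward $\gamma_0$ at unit speed. All $g_j$ vanish and $b$ does not decrease, so $\partial\Phi\le-c'E_\ell K^{-3}$.

In no case does $\sigma$ decrease. Normalizing the direction completes the proof. □

Let $\mathcal E^\circ$ denote $\mathcal E$ with the ideal tables, and put $\mathcal E_*=\sum_\ell2/R_\ell$.

**Lemma 2.** *Let $z_i=e^{\mathrm i\theta_i}$. The minimizer $y^*$ of $\mathcal E^\circ(z,\cdot)$ has nodes of norm at most 1. The function $\widetilde\Phi(\theta)=\mathcal E^\circ(z,y^*)-\mathcal E_*$ satisfies*

$$|\widetilde\Phi-\Phi|\le1,\qquad|\partial_{\theta_i}(\widetilde\Phi-\Phi)|\le\kappa_{j(i)}^3\qquad\text{on the boxes.}$$

*Proof.* All links are unitary, so chain $\ell$ contributes $\sum w(e)\|y_e-U_ey_{e-1}\|^2$. After the substitution $y_e=U_e\cdots U_1\hat y_e$, the minimizer interpolates linearly between two unit vectors. Therefore

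$$\|y_e^*\|\le1,\qquad\|y_e^*-U_ey_{e-1}^*\|\le\frac2{w(e)R_\ell}.\tag{8}$$

By (5) and (6), the minimum is

$$\frac{2-2\langle\psi(\theta),T_\ell^\circ\varphi(\theta)\rangle}{R_\ell}=\frac2{R_\ell}+\mathcal VG_\ell(\theta),$$

where $\mathcal V$ is the tensor product of the operators

$$Vf(\theta)=\sqrt{\tfrac{4n+1}{2n+1}}\sum_pf(\theta_p)\varphi_p(\theta)\psi_p(\theta).$$

In the supremum norm $\|V\|\le\sqrt2$, and $Vf$ has degree at most $3n$. If $f$ has degree at most $n$, interpolation of $f(\cdot)D_n(\theta-\cdot)$ on the grid shows that $Vf=f$. Fourier truncation and Bernstein's inequality now give

$$\|f-Vf\|+n^{-1}\|(f-Vf)'\|\le Cn^{-59}\|f^{(60)}\|.$$

For an angle of level $j\ge\ell$, (4) gives $\|\partial_\theta^{60}G_\ell\|\le CK_j^{120}E_{\ell+2}$. So the right side is $\lesssim\kappa_1^{-4}$, and telescoping over the angles proves the first estimate.

For the second, write

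$$G_\ell-\mathcal VG_\ell=(G_\ell-V_iG_\ell)+V_i(G_\ell-\mathcal V'G_\ell),$$

where $\mathcal V'$ omits angle $i$, and apply Bernstein's inequality to the last term. □

Below, $\partial F(x)$ is the convex hull of the active gradients, and the *arc* is the set $\{e^{\mathrm i\theta}:|\theta|\le\pi/3\}$.

**Lemma 3.** *Suppose that (H 2.1) holds and $\operatorname{dist}(0,\partial F(x))\le1/2$. Then every $z_i$ lies on the arc, all nodes have norm at most 2, $F(x)=\mathcal E(z,y)$, and $\sigma=1$ at the angles of $z$.*

*Proof.* Take a convex combination of active gradients with norm at most $1/2$. Let $\pi_g/(663k)$ be the weight of group $g$. The $t$-component is $\pi-\mathbf1$, so $1/2\le\pi_g\le3/2$. In particular, all groups are active and $F=q+\sum P_g$.

The $z_i$- and $s_i$-components give

$$|s_i+\pi_{i,1}\kappa^5\xi_i|\le\kappa^{-27},\qquad|z_i-\mu_i+2\alpha_is_i|\le\kappa^{-27}.\tag{9}$$

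The three groups contribute the following quantities.

- $\xi_i$ is a convex combination of the active gradients among $2z_i,-2z_i,-4$.
- $\mu_i$ satisfies $|\mu_i|\le18$ and $\langle\mu_i,Q_i-s_i\rangle\ge3|Q_i-s_i|$.
- $\alpha_i\in[0,3/2]$ is zero if the second entry of $P_{i,3}$ is negative, and is at least $1/2$ if that entry is positive.

Put $w'_e=w(e)(1+2\alpha_i\kappa^4)$ on the $z_i$-dependent links, and $w'_e=w(e)$ on the others. At a node of level $j$,

$$\|(w'_e+w'_{e+1})y_e-w(e)U_ey_{e-1}-w(e+1)U_{e+1}^*y_{e+1}\|\le\rho_j,\tag{10}$$

where the links are evaluated at $\mu$ instead of $z$.

(1) *The $z_i$ lie on the arc.* Off the arc, the first two entries of $P_{i,1}$ are not both active, and for $|z_i|>5$ only the first is active. If only the first is active, then $|\xi_i|\ge1+|z_i|$. If the first is inactive, then $\operatorname{Re}\xi_i\le-1/2$. If the first and third are active, then $\langle\xi_i,1-z_i\rangle\le-1$. So $|\xi_i|\ge(1+|z_i|)/36$ off the arc.

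The second inequality of (9) gives $|s_i|\le\max\{\kappa^4,|z_i|+19\}$. The first then forces $z_i$ onto the arc, and hence $|s_i|\le\kappa^4$.

(2) *The nodes are bounded.* Suppose that numbers $a_e$ satisfy

$$w'_e(a_e-a_{e-1})+w'_{e+1}(a_e-a_{e+1})\le A\rho_j$$

at each variable node of a chain, where $j$ is the level of the node. We claim that

$$a_e\le\max\{a_0,a_J\}+C^kA\kappa_j^{-21}.\tag{11}$$

With $r_e=\sum_{i\le e}1/w'_i$, the Green function is $r_e(r_J-r_{e'})/r_J$ for $e\le e'$. All links between a node and its nearer end have at least that node's level. So the Green function between levels $j$ and $j'$ is $\lesssim\kappa_{\max(j,j')}^{-56}$. There are $\lesssim\kappa_{j'}^3$ nodes of level $j'$, and summation proves (11).

By (9) and (H 2.1), $w(e)\|U_e\|\le w'_e+\rho_j$ for a link touching a node of level $j$. Thus (10) lets us take $a_e=\|y_e\|$ and $A=3\max a_e$. Then (11) gives $\max a_e\le2$.

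(3) *The penalties vanish.* Now $|Q_i|\le M_i\le\kappa^4/100$. If $\alpha_i>0$, then $|s_i|>|Q_i|$. Hence $\alpha_i\langle s_i,Q_i-s_i\rangle\le0$ in all cases, and (9) yields

$$3|Q_i-s_i|\le\langle\mu_i,Q_i-s_i\rangle\le2|Q_i-s_i|.$$

So $s_i=Q_i$, $\alpha_i=0$, $|\mu_i-z_i|\le\kappa^{-27}$ and $F=\mathcal E(z,y)$.

(4) *The end of the maze is reached.* Replace $\mu$ by $z$ in (10), and the tables by the ideal ones. The residual is then at most $5\rho_j$. Applying (11) to $a_e=\|y_e-y_e^*\|$ gives $a_e\lesssim\kappa_j^{-21}$. Therefore $|s_i-Q_i(y^*)|\lesssim\kappa_j^{-18}$, where $j=j(i)$.

If the tangent $\pm\mathrm iz_i$ is feasible for the arc, then $\langle\xi_i,\pm\mathrm iz_i\rangle\le0$. So $\langle s_i,\pm\mathrm iz_i\rangle\ge-\kappa_j^{-27}$ by (9). Since $\partial_{\theta_i}\widetilde\Phi=w_j\langle\mathrm iz_i,Q_i(y^*)\rangle$, Lemma 2 gives $\pm\partial_{\theta_i}\Phi\ge-\kappa_j^{42}$.

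If $\sigma<1$, Lemma 1 would give a feasible signed coordinate direction with derivative at most $-\kappa_j^{46}$. Hence $\sigma=1$. □

**Lemma 4.** *Under (H 2.1), the function (7) has bounded level sets and satisfies (H 1.1). There is a point $x^0$, independent of the keys and tables, with $F(x^0)-\inf F\lesssim E_{k+1}$.*

*Proof.* We have $F\ge q+\sum P_g$ and $\mathcal E(0,y)\ge-\sum w_{j(i)}M_i$. So the penalties $P_{i,1}$ and $P_{i,3}$ bound $y,z,s$ on a level set, and (7) then bounds $t$. Lemmas 2 and 3, applied at a minimizer, give $\inf F\ge\mathcal E_*-C^kE_{k+1}$.

For $x^0$, take $z_i=1$ and $t=0$, let $y$ minimize $\mathcal E$ with all tables equal to $\mathrm iI$, and put $s_i=Q_i(y)$. The penalties vanish, and the value with these tables is $\mathcal E_*$.

Let $\delta=\|T_\ell^\circ-\mathrm iI\|\lesssim R_\ell E_{\ell+2}$. Estimate (8) holds for any unitary table. So passing to the actual table adds at most $4\delta/R_\ell+w_\ell\delta^2+2\rho_\ell\lesssim E_{\ell+2}$ for chain $\ell$. This proves the gap estimate.

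Finally, consider a vanishing linear combination of the vectors in (H 1.1). Its first component and its $t$-component show that the coefficients sum to zero within each group. In particular, $\nabla q$ drops out. The active gradients of $P_{i,1}$ are distinct, and all three are active only at $z_i=e^{\pm\mathrm i\pi/3}$, where they are not collinear. So their coefficients vanish.

Up to a positive factor, the other two groups contribute the gradient of

$$\langle\mu,Q_i-s_i\rangle+\alpha(|s_i|^2+2\kappa^4M_i).$$

Here $\langle\mu,Q_i-s_i\rangle=0$, and $\alpha\ne0$ requires $|s_i|^2+2\kappa^4M_i=\kappa^8$. The $s_i$-component gives $\mu=2\alpha s_i$. Euler's identity on the nodes of angle $i$ then gives $\alpha(|s_i|^2+\kappa^4M_i)=0$. Hence $\alpha=\mu=0$. The cube roots of unity are affinely independent, so all coefficients vanish. □

Let $T\ge K_1\cdots K_k$ be the total number of keys.

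**Lemma 5.** *For every deterministic method there are keys, and tables satisfying (H 2.1), such that none of its first $T$ evaluation points is within distance $1/4$ of a point $\hat x$ with $\operatorname{dist}(0,\partial F(\hat x))\le1/2$.*

*Proof.* (1) *Order of the keys.* Number the keys recursively: those of the first submaze, then $p_1$, then those of the second submaze, then $p_2$, and so on. Let $o(\mathcal I)$ be the number of keys that precede a maze $\mathcal I$.

If key $\nu$ is the key $p_j$ of $\mathcal I$, give $\nu$ the level of $\mathcal I$. In the variables $(\tau,v)$ of that level, put

$$\nu'=o(\mathcal I),\qquad X_\nu=\{\Gamma_{\mathcal I}\ne0,\ |\tau-j|\le1,\ \|v^{[j]}-p_j\|\le2\}.$$

Let $X_0$ be the whole space.

Induction from the top level shows that $\Gamma_{\mathcal I}$ is determined by the first $o(\mathcal I)$ keys and vanishes off $X_{o(\mathcal I)}$. Hence $X_\nu\subset X_{\nu'}$. The following facts are also immediate from the definitions.

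- The index $\nu'$ is zero or has a higher level than $\nu$.
- If $\nu$ has level $j$, then $\nu-\nu'\le E_{j+1}=\kappa_j^{51}$.
- A point lies in at most $3k$ of the sets $X_1,\dots,X_T$.
- Different choices of key $\nu$ give disjoint sets $X_\nu$.

Split each $\Gamma_{\mathcal I}\Psi_{\mathcal I}$, with its cutoffs, using

$$ab=\Big(1-\sum_j\omega_j\Big)b+\sum_j\omega_j\sigma^jb.$$

In the first term, $b$ may be replaced by $\beta(v-\gamma_j)$, where $j$ is the integer nearest to $\tau$. Assign the part with $j\ge1$ to the key $p_j$. Assign the part with $j=0$, and the terms of $\Psi_{\mathcal I}$ not containing $ab$, to $o(\mathcal I)$.

Assign $\omega_j\sigma^jb$ to the index just before $p_j$. Where this term is nonzero, $g_j=1$, and the variables of submaze $j$, if it has any, lie near its last key. Every part assigned to $\nu$ therefore vanishes off $X_\nu$ and is determined by the first $\nu+1$ keys.

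Apply (6) to the partial sums, truncating the argument of $\arccos$ to $[-1,1]$, and take differences. This gives $T_\ell^\circ=\sum_{\nu=0}^TZ_\nu$. Each $Z_\nu$ is diagonal, has norm at most 2, is supported on $X_\nu$, and is determined by the first $\nu+1$ keys. It vanishes if $\nu\ge1$ has level below $\ell$.

(2) *The oracle.* In chain $\ell$, let $O_\nu$ project onto the complex span of the two nodes adjoining the table in the first $\nu$ evaluation points, with $O_0=0$. Put $W_\nu=O_\nu-O_{\nu'}$. This is a projection of rank at most $2\kappa_j^{51}$ when $\nu$ has level $j$.

After evaluation point $\nu$ is announced, choose key $\nu$ so that

$$\|1_{X_\nu}W_\nu\|^2\le4k\kappa_j^{51}/|\mathcal P_j|\lesssim\kappa_j^{-59}\tag{12}$$

in every chain $\ell\le j$. Averaging squared Frobenius norms shows that at least half of the candidates qualify. The final tables will be

$$T_\ell=\sum_{\nu=0}^T(I-O_\nu)Z_\nu(I-O_\nu).$$

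The terms with index at least $\nu$, and their adjoints, annihilate the relevant nodes of point $\nu$. So the answer at that point is determined by the choices already made.

(3) *Verification of (H 2.1).* Let sums run over indices of level at least $\ell$. We have $O_\nu=W_\nu+W_{\nu'}+W_{\nu''}+\cdots$, with at most $k$ terms. The nesting and bounded overlap of the sets $X_\nu$ give

$$\sum_\nu\|1_{X_\nu}O_\nu y\|^2\le3k^2\sum_\nu\|1_{X_\nu}W_\nu y\|^2\lesssim\sum_{j\ge\ell}\kappa_j^{-59}K_j\|y\|^2\lesssim\kappa_\ell^{-58}\|y\|^2.$$

The middle step uses (12) and the fact that an index lies in at most $K_j$ intervals $(\nu',\nu]$ of level $j$. Also $\sum_\nu\|1_{X_\nu}y\|^2\le3k\|y\|^2$. Since

$$T_\ell^\circ-T_\ell=\sum_\nu(O_\nu Z_\nu+Z_\nu O_\nu-O_\nu Z_\nu O_\nu),$$

the Cauchy–Schwarz inequality gives $\|T_\ell^\circ-T_\ell\|\lesssim\kappa_\ell^{-29}$.

(4) *The last key.* By Lemma 3, a point $\hat x$ as in the statement has its top-level half $v^{[K_k]}$ within distance 1 of key $T$. Two points with all $z_i$ on the arc, both within $1/4$ of the same evaluation point, have halves that differ by at most $CK_k/\rho_k<1$.

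Candidates are at least 5 apart, so each evaluation point rules out at most one of them. As $T\le\kappa_k^{51}<|\mathcal P_k|/2$, key $T$ can satisfy (12) and avoid all of these. □

**Theorem 6.** *There is an absolute constant $C$ such that, for $m\ge3536$ and $S\ge C$,*

$$N_m(S)\ge S^{\,1-1.02^{-\lfloor m/1768\rfloor}}(\log S)^{-C}.$$

*This remains true if the problems are required to have bounded level sets and to satisfy (H 1.1).*

*Proof.* We first relate $d=d(x)$ to subgradients, as in [2]. Let $x+e$ minimize $F+L_0\|\cdot-x\|^2$, and put

$$l(e)=\max_i\{f_i(x)+\nabla f_i(x)^Te\}+\tfrac12L_0\|e\|^2.$$

Strong convexity of $l$ gives

$$l(d)+\tfrac12L_0\|e-d\|^2\le l(e)\le F(x+e)+L_0\|e\|^2\le l(d)+L_0\|d\|^2.$$

Thus $\|e\|\le2.5\|d\|$, while $-2L_0e\in\partial F(x+e)$. By Lemma 5, none of the first $T$ evaluation points is $\frac1{10}$-stationary.

By Lemma 4, for an absolute $C_1\ge1$, the examples have parameter $S$ at most $C_1^kE_{k+1}$, and $T\ge C_1^{-k}E_{k+1}^{1-\delta}$ with $\delta=1.02^{-k}$. Given $S$, choose $\kappa_1$ so that $E_{k+1}=S/C_1^k$. The requirement $\kappa_1\ge C_0^k$ holds if $S^\delta\ge C_2^k$, where $C_2=C_1C_0^{50}$. In that case $T\ge C_1^{-2k}S^{1-\delta}$.

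Take the largest $k\le m/1768$ with $S^\delta\ge C_2^k$. Then $2\le k=O(\log\log S)$. Either $k=\lfloor m/1768\rfloor$, or maximality gives $S^\delta\le C_2^{1.02(k+1)}\le(\log S)^{O(1)}$. Both cases yield the bound. □

## 4. Description and Rate of an Accelerated Algorithm

We now show that the exponent 2 is not attained for any fixed $m$. Normalize $L=\varepsilon=1$, so that $\Delta=S$.

Write $f_\lambda=\sum\lambda_if_i$ and $A(\lambda)=\nabla^2f_\lambda$. For $\lambda$ in the unit simplex $\Sigma$, put $e_\lambda=F-f_\lambda\ge0$. The multiplier $\lambda\in\Sigma$ of (2) satisfies

$$d(x)=-\nabla f_\lambda(x),\qquad F(x+d(x))\le f_\lambda(x)-\tfrac12\|d(x)\|^2.\tag{13}$$

Fix an integer $K\ge C_*m^4$, with $C_*$ a large absolute constant. Put $r_1=K$, $r_{j+1}=r_j^{400m}$ and

$$\Lambda(x,r)=\{\lambda\in\Sigma:e_\lambda(x)\le r,\ \|\nabla f_\lambda(x)\|\le r\}.$$

For as long as possible, choose $\lambda^a\in\Lambda(x,r_a)$, $a=1,2,\dots$, at distance more than $1/r_a$ from the span of its predecessors. These vectors form the *basis at $x$*. Their number $j\le m$ is the *type* of $x$, and their span is $E(x)$.

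For $j\ge1$, write $r=r_j$ and $R=r_{j+1}$. Two facts will be used.

- Every element of $\Lambda(x,R)$ is within $1/R$ of $E(x)$.
- By Cramer's rule, the coefficients of $\mu\in E(x)$ in the basis have $\ell_1$ norm at most $mr_1\cdots r_j\|\mu\|\le r^3\|\mu\|$.

Put $\Lambda=\Lambda(x,R/3)$ and $\nu=r^{-39}$, and define

$$\|y\|_x=\|y\|+\max\{|\nabla f_\lambda(x)^Ty|:\lambda\in\Lambda(x,R),\ e_\lambda(x)\le3r\},$$

$$\mathcal Y(x)=\{v:\|v\|_x\le1,\ |y^TA(\lambda)v|\le\nu^3\|y\|_x\text{ for all }y\text{ and all }\lambda\in\Lambda\}.$$

The set $\mathcal Y(x)$ consists of approximate common null vectors of the relevant Hessians. It is not known to the algorithm.

**Lemma 7.** *Given a point $x$ of type $j\ge1$ and a vector $g$, there is a search using at most $r^{21}/2$ evaluations with one of two outcomes.*

(1) *It succeeds, returning $y$ with $\|y\|\le r^{70}$ and*

$$f_\lambda(x+y)+g^Ty\le F(x)-\tfrac23r^{22}\quad\text{for all }\lambda\in\Lambda.$$

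(2) *It fails, and some $\lambda\in\Lambda$ satisfies*

$$e_\lambda(x)\le r^{23},\qquad|(\nabla f_\lambda(x)+g)^Tv|\le r^{-8}\quad\text{for all }v\in\mathcal Y(x).\tag{14}$$

*Proof.* Let $\mathcal C$ be the set of $v$ such that

$$(\nabla f_\lambda(x)+g)^Tv\le r^{-31}e_\lambda(x)-r^{-8}\quad\text{for all }\lambda\in\Lambda.$$

We construct vectors $v_1,v_2,\dots$ in rounds. Put

$$\Lambda_a(t)=\{\lambda\in\Lambda:v_b^TA(\lambda)v_b\ge t\text{ for all }b<a\}.$$

Round $a$ takes place if $\Lambda_a(2\nu)\ne\emptyset$. Let $A$ be the Hessian at the centroid of $\Lambda_a(\nu)$, with volume measured in the affine hull of $\Lambda$. Let $\mathcal B$ be spanned by $g$, all $\nabla f_i(x)$, and all $\nabla^2f_i\,v_b$ with $b<a$. Put $Q=r^{20}$ and

$$\mathcal U=\mathcal B+A\mathcal B+\dots+A^Q\mathcal B.$$

Gradient differences determine $\mathcal U$, and the action of every Hessian on it, in $\dim\mathcal U$ evaluations. Choose $v_a\in\mathcal U\cap\mathcal C$ with

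$$\|v_a\|_x\le6/\nu,\qquad v_a^TAv_a<\nu,\qquad|v_a^TA(\lambda)v_b|\le6\nu^2\quad(b<a,\ \lambda\in\Lambda).\tag{15}$$

If there is no such vector, report failure.

A half-space that omits the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [10]. On the other hand, while $\Lambda_a(2\nu)\ne\emptyset$, the set $\Lambda_a(\nu)$ contains a copy of $\Lambda$ scaled by $\nu^3/72$. So there are $O(m\log r)$ rounds, costing $O(m^3Q\log^2r)\le r^{21}/2$ evaluations in total.

Suppose that the rounds end without failure. The minimax theorem gives convex weights $\pi_a$ with $\sum\pi_av_a^TA(\lambda)v_a\le2\nu$ on $\Lambda$. By (15), $v=\sum\sqrt{\pi_a}\,v_a$ satisfies $v^TA(\lambda)v\le3\nu$ there. Since $1\le\sum\sqrt{\pi_a}\le r/6$, the vector $y=r^{30}v$ has the properties in (1).

We next show that failure is impossible if some $v^*$ lies in $\mathcal C\cap\mathcal Y(x)$. Let $P$ project onto $\mathcal B^\perp$, and put

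$$u^*=Pv^*,\quad v_0=v^*-u^*,\quad M=PAP,\quad c=PAv_0,\quad\mathcal K=\operatorname{span}\{c,Mc,\dots,M^{Q-1}c\}.$$

For $u\in\mathcal K$, the vector $v_0+u$ lies in $\mathcal U$ and has the same projection onto $\mathcal B$ as $v^*$. If $\|u\|\le4/\nu$, it therefore lies in $\mathcal C$ and satisfies the first and third conditions of (15). It remains to make $\vartheta(u)=(v_0+u)^TA(v_0+u)$ smaller than $\nu$.

If a unit vector $u\in\mathcal K$ has $u^TMu\le-\nu/2$, choose its sign so that $c^Tu\le0$. Then $\vartheta(2u/\nu)\le1-2/\nu<0$.

Otherwise the compression of $M+\nu I$ to $\mathcal K$ has spectrum in $[\nu/2,2]$. The Chebyshev residual polynomial of degree $Q-1$ then gives $u\in\operatorname{span}\{c,\dots,M^{Q-2}c\}$ with

$$\|u\|\le4/\nu,\qquad\|c+Mu+\nu u\|\le2e^{-(Q-1)\sqrt\nu}\le\nu^3.$$

Since $v^*\in\mathcal Y(x)$, we also have $\|c+Mu^*\|\le\nu^3$ and $\vartheta(u^*)\le\nu^3$. Hence

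$$\vartheta(u)=\vartheta(u^*)+(2c+Mu+Mu^*)^T(u-u^*)\le\nu^3+\nu/4+10\nu^2<\nu.$$

Thus failure implies $\mathcal C\cap\mathcal Y(x)=\emptyset$. By the minimax theorem, a single $\lambda\in\Lambda$ then satisfies $(\nabla f_\lambda(x)+g)^Tv\ge r^{-31}e_\lambda(x)-r^{-8}$ on the compact convex set $\mathcal Y(x)$. This set is symmetric, so (14) follows. □

To control the distance travelled, put $\eta=1/(4m)$ and

$$\phi_i(w)=\eta\Big(\sqrt{\|w\|^2+r_i^{280}}-r_i^{140}\Big),\qquad1\le i\le m.$$

These nonnegative functions satisfy $\|\nabla\phi_i\|\le\eta$, $\|\nabla^2\phi_i\|\le\eta r_i^{-140}$ and $\phi_i(w)\ge\eta\|w\|-r_i^{140}$.

**Algorithm 8.**

*Step 0.* Set $x=c_1=\dots=c_m=x^0$. Throughout, STOP as soon as an evaluated point has $\|d\|\le1$.

*Step 1.* Find the type $j$ of $x$. If $j=0$, take a plain step and repeat Step 1.

*Step 2 (search).* Run the search of Lemma 7 with $g=\sum_{i\ge j}\nabla\phi_i(x-c_i)$.

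*Step 3 (move).* On success, set $x:=x+y+d(x+y)$. On failure, set $c_j:=x$ and then take $r_j^{141}$ plain steps.

*Step 4 (update).* Set $c_i:=x$ for all $i<j$, and return to Step 1.

We measure progress by $V=F(x)+\sum_i\phi_i(x-c_i)$, which starts at $F(x^0)$ and is never below $\inf F$.

**Lemma 9.** *A completed iteration decreases $V$ by at least $K$ if its type is 0, by at least $r^{22}/2$ if it succeeds, and by at least $r^{141}/4$ if it fails.*

*Proof.* Resetting a center cannot increase $V$, and the terms with $i<j$ vanish after Step 4. So it suffices to consider $F+\sum_{i\ge j}\phi_i$. By (13) and $\|d\|>1$, a plain step decreases this function by at least $e_\lambda(x)+\|d\|^2/4$. This settles failures. It also settles type 0, where $\Lambda(x,K)$ is empty.

On success, let $\lambda$ and $d$ come from (2) at $x+y$. The change is at most

$$f_\lambda(x+y)-F(x)+g^Ty+1-\tfrac14\|d\|^2.$$

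If $\lambda\in\Lambda$, Lemma 7 applies. Otherwise $e_\lambda(x)>R/3$ or $\|d\|>R/3-r^{70}$. Since $f_\lambda(x+y)\le f_\lambda(x)+\|d\|\|y\|+\|y\|^2/2$, the change is then at most

$$-e_\lambda(x)-\|d\|^2/8+4r^{140}\le-r^{22}.\qquad\square$$

**Lemma 10.** *Suppose that $n=r^{11m}$ successive failures of type $j$ occur with no iteration of higher type between them. Then, from the start of the first to the end of the last, $V$ decreases by at least $Knr^{141}$.*

*Proof.* Let the failures start at $x_1,\dots,x_n$. The function $H=F+\sum_{i>j}\phi_i(\cdot-c_i)$ stays fixed during this period. After failure $s$, we have $V\le H(x_s)-r^{141}/4$ and $c_j=x_s$. Monotonicity of $V$ and the triangle inequality give

$$H(x_s)-H(x_t)\ge\eta\|x_t-x_s\|+(t-s)r^{141}/5,\qquad s<t.\tag{16}$$

Suppose that the lemma is false, so that $H(x_1)-H(x_n)<Knr^{141}$. Then all distances and all differences of $F$ among the $x_s$ are at most $W=nr^{143}$. Note that $2\sqrt m\,W^2\le R$.

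(1) *Two similar failures.* Let $\lambda_s$ satisfy (14) at $x_s$. Let $b_i$ be the largest $i$th coordinate in $\mathcal L=\bigcup_s\Lambda(x_s,R)$. Taylor's formula gives $e_\lambda(x_t)\le R^2$ for $\lambda\in\mathcal L$, and hence $b_i(F-f_i)(x_t)\le R^2$.

Color $s$ by the cube of side $r^{-8}$ containing $\lambda_s$, and by the $m$ integers $\lfloor\log_2(1+b_i(F-f_i)(x_s))\rfloor$. There are at most $r^{10m}$ colors.

The sequence $H(x_s)+2Ksr^{141}$ rises by more than $K(n-2)r^{141}$ in total, and by at most $2Kr^{141}$ at each index. It therefore sets at least $(n-2)/2>r^{10m}$ new maxima. Choose two of these, $s<t$, with the same color. Put $Y=x_t-x_s$ and $D=(t-s)r^{141}$.

Then $H(x_s)-H(x_t)\le2KD$. By (16), both $\|Y\|$ and $|F(x_s)-F(x_t)|$ are at most $r^2D$. Equality of the colors gives

$$e_\lambda(x_t)\le2e_\lambda(x_s)+m,\qquad e_\lambda(x_s)\le2e_\lambda(x_t)+m,\qquad\lambda\in\mathcal L.\tag{17}$$

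In particular, $\Lambda(x_s,R/3)\subset\Lambda(x_t,R)$, and the same holds with $s$ and $t$ exchanged.

(2) *Their difference is almost a null vector.* Let $\lambda\in\Lambda(x_s,R)$ with $e_\lambda(x_s)\le3r$. By (17),

$$\big|\nabla f_\lambda(x_s)^TY+\tfrac12Y^TA(\lambda)Y\big|=|f_\lambda(x_t)-f_\lambda(x_s)|\le2r^2D.$$

For the basis at $x_s$, this gives $|Y^TA(\lambda)Y|\le3r^3D$. Expanding in that basis, we obtain

$$|Y^TA(\mu)Y|\le3r^6D\|\mu\|+1\quad\text{whenever }\operatorname{dist}(\mu,E(x_s))\le2/R.\tag{18}$$

The last two displays imply $\|Y\|_{x_s}\le r^7D$.

By (17), every basis vector $\lambda$ at $x_t$ occurs in the maximum defining $\|\cdot\|_{x_s}$. Since $A(\lambda)Y=\nabla f_\lambda(x_t)-\nabla f_\lambda(x_s)$, it satisfies $|y^TA(\lambda)Y|\le2r\|y\|_{x_s}$ for all $y$. Expanding in this basis gives $|y^TA(\lambda)Y|\le r^5\|y\|_{x_s}$ for every $\lambda\in\Lambda(x_s,R/3)$.

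As $D\ge r^{141}$, the vector $Y/(r^7D)$ belongs to $\mathcal Y(x_s)$. By symmetry, it also belongs to $\mathcal Y(x_t)$.

(3) *Contradiction.* Put $\mu=\lambda_s+\lambda_t$. Because the pieces are quadratic,

$$f_\mu(x_t)-f_\mu(x_s)=\big(\nabla f_{\lambda_s}(x_s)+\nabla f_{\lambda_t}(x_t)\big)^TY+\tfrac12Y^TA(\lambda_s-\lambda_t)Y.$$

By (14) and (17), the left side is at most $2(F(x_t)-F(x_s))+3r^{23}+m$. Since $\|\lambda_s-\lambda_t\|\le r^{-7}$, (18) bounds the last term by $2D/r$ in absolute value.

At each endpoint, $g$ differs from $\nabla(H-F)$ by at most $\eta$. So (14) gives

$$\big(\nabla f_{\lambda_a}(x_a)+\nabla(H-F)(x_a)\big)^TY\ge-\eta\|Y\|-D/r,\qquad a=s,t.$$

The trapezoid rule for the increment of $H-F$ has error at most $W^2/R\le1$. Together these estimates give

$$H(x_s)-H(x_t)\le\eta\|Y\|+3D/r,$$

which contradicts (16). □

**Theorem 11.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $S\ge1$,*

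$$N_m(S)\le Cm^4S^{\,1-(800m)^{-m}}.$$

*Proof.* Take $K=\lfloor S^{(800m)^{-m}}\rfloor$. If $K<C_*m^4$, plain steps already give the bound. Otherwise run Algorithm 8, which terminates by Lemma 9.

For each $j\ge1$, consider the maximal runs of iterations with types at most $j$. Divide the type-$j$ failures of each run into consecutive groups of size $r_j^{11m}$ and a smaller remainder. Charge the remainder to the higher-type iteration that follows the run, if there is one.

By induction on $j$, an iteration of type $j$ receives charges of at most $\sum_{i<j}2r_i^{141+11m}\le r_j$. Including charges, it costs at most $r_j^{21}$ evaluations on success and at most $2r_j^{141}$ on failure.

The total decrease of $V$ is at most $S$. By Lemma 9, successes and type-0 iterations cost at most $2S/K$. By Lemma 10, the complete groups cost at most $2S/K$ for each $j$. The final remainders and the last iteration cost at most $r_{m+1}\le\sqrt S$. The total is at most $(2m+2)S/K+\sqrt S$. □

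## 5. Concluding Remarks

For fixed $m$, let $2-\delta_m$ be the deterministic evaluation exponent of $1/\varepsilon$ for (1). Theorems 6 and 11 give

$$e^{-O(m\log m)}\le\delta_m\le e^{-\Omega(m)}\qquad(m\to\infty).$$

For $m\ge187408$ the exponent exceeds $7/4$. A fixed number of quadratics is then harder, in the worst case, than one nonconvex function with a Lipschitz gradient and Hessian.

To force $S/(\log S)^{O(1)}$ evaluations, $O(\log\log S)$ pieces suffice and $\Omega(\log\log S/\log\log\log S)$ are necessary. Once a sufficiently large multiple of $\log\log S$ pieces is allowed, no deterministic choice of quasi-Newton update, correction or line search in [1] improves the worst case of the plain step by more than logarithmic factors.

The constants have not been optimized, and the dimension of the examples grows with $S$. Algorithm 8 bounds evaluations only and is not intended for computation. The lower bound does not cover randomized methods. Their complexity, and the factor $\log m$ in the estimate for $\delta_m$, remain open.
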